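# PANORAMA'S COMPLEXITY FROM A SINGLE WAITING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PANORAMA speeds up nearest-neighbor refinement by discarding a candidate once a partial distance bound exceeds the running threshold. Its main theorem states that $N$ candidates in dimension $d$, with energy decaying at rate $\alpha$, incur expected cost $\sim CNd/\alpha$, and that $C\to1$ "under normalization". The original argument controls all $N$ thresholds and estimates a product of Gaussian quantiles. In this paper, we derive the cost formula from one waiting time and one application of Cauchy–Schwarz. The clause $C\to1$ is false as literally stated, and we give counterexamples. We prove it in a corrected, worst-case form. If norms are at most $R$ and the mean squared distance is $2R^2$, then $C\le 1+\alpha/d$, and the worst-case constant lies within $e^{-\alpha}+\alpha/d$ of $1$.

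## 1 INTRODUCTION

Nearest-neighbor search over neural embeddings spends much of its time in *refinement*, the selection of the $k$ closest among $N$ candidates. A full scan reads $Nd$ coordinates. PANORAMA (Schlomer et al., 2025), henceforth *the source*, moves energy into the leading coordinates and abandons most candidates early. Its Theorem 2 quantifies the gain:

$$\mathbb E[\mathrm{Cost}]\sim \frac{C\,Nd}{\alpha},\qquad C\to1\text{ as }N\to\infty\text{ under normalization.}$$

The source derives this in six steps and a final rescaling. It uses the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, a union bound over all thresholds, asymptotics of the inverse normal distribution function, and an estimate for a sum of iterated logarithms. It also replaces each candidate's distance by the mean distance.

None of this is needed. Once $k$ candidates of squared distance at most $t$ have arrived, the threshold stays at or below $t$. We pay in full for the wait and charge each later candidate against the fixed number $t$. This observation leads to the following contributions.

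- **A short proof.** Two elementary lemmas give the two-sided formula $\mathbb E[\mathrm{Cost}]\sim CNd/\alpha$ with an explicit bound on $C$. They use no concentration inequality and no result of the source.
- **The correct constant.** Rescaling cannot change $C$, and the assumptions do not force $C=1$, so the source's final clause cannot be proved as written. We give a normalization under which $1$ is the sharp worst-case constant, up to $e^{-\alpha}+\alpha/d$.
- **Extensions.** The same lemmas cover out-of-distribution queries, batches, and finite $N$ with arbitrary distance distributions.

## 2 RELATED WORK

**Exact early termination** goes back at least to partial distance search (Bei & Gray, 1985). STEPWISE (Kashyap & Karras, 2011) refines distance bounds along an orthogonal transform, and FEXIPRO (Li et al., 2017) combines an SVD with Cauchy–Schwarz bounds on unread coordinates. Our concern is the expected cost of such pruning.

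**Probabilistic refinement** permits occasional errors. Gao & Long (2023) bound the dimensions read in one comparison in terms of the gap between a distance and a given threshold. Their randomness comes from a rotation, whereas ours comes from the candidates.

**Analyses of PANORAMA** are the closest work. Our Lemma 2 is the calculation in the source's Step 2, reproved with the actual distance in place of the mean. A later revision of the source announces a one-sided law, $\mathbb E[\mathrm{Cost}]\lesssim Nd/\alpha$. We have not seen that revision's proof, so our comparisons refer to the version with assumptions A1–A4. Our other tools are classical: the mean waiting time for $k$ successes (Feller, 1968) and Chebyshev's integral inequality (Hardy et al., 1952).

## 3 DISTANCE COMPUTATION

**Problem 1** (Refinement). *Among candidates $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$, with $N\ge k$, select $k$ having the smallest squared distances $D(\mathbf x)=\|\mathbf q-\mathbf x\|^2$ to a query $\mathbf q$.*

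Orthogonal transforms preserve distances, so we work in the transformed basis. Write $\mathbf v_{>m}=(v_{m+1},\dots,v_d)$. After $m$ coordinates, PANORAMA's lower bound is

$$\mathsf{LB}^m(\mathbf x)=\sum_{j\le m}(q_j-x_j)^2+\big(\|\mathbf q_{>m}\|-\|\mathbf x_{>m}\|\big)^2. \tag{1}$$

This is the source's Equation (3) with the squares completed. Its error equals $2\|\mathbf q_{>m}\|\|\mathbf x_{>m}\|-2\langle\mathbf q_{>m},\mathbf x_{>m}\rangle$, so Cauchy–Schwarz gives

$$0\le D(\mathbf x)-\mathsf{LB}^m(\mathbf x)\le4\|\mathbf q_{>m}\|\,\|\mathbf x_{>m}\|. \tag{2}$$

**Algorithm 1** (PANORAMA, one candidate at a time).

1. Read the first $k$ candidates in full and store their squared distances. The *threshold* $\tau$ is always the $k$th smallest stored value.
2. For each later candidate, read coordinates $m=1,\dots,d$, and discard it as soon as $\mathsf{LB}^m>\tau$.
3. If the candidate survives, store $\mathsf{LB}^d=D$.

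As in the source, $\mathrm{Cost}$ counts the coordinates read. Appendix C treats the batched modes.

## 4 THEORETICAL GUARANTEES

We state the results here and prove them in Appendices A and B.

**Notation.** We write $a_N\sim b_N$ if $a_N/b_N\to1$ as $N\to\infty$ with everything else fixed. An *instance* consists of a query and a distribution of candidates. For a random candidate $\mathbf x$, we put $D=D(\mathbf x)$ and $F(t)=\Pr(D\le t)$. The source's assumptions take the following precise form.

A1. *Energy compaction:* the query and all candidates satisfy $\|\mathbf v_{>m}\|^2\le\|\mathbf v\|^2e^{-\alpha m/d}$ for every $m$, where $\alpha>1$.

A2. *Level structure:* the bound is tested after every coordinate.

A3. *Gaussian distances:* candidates are i.i.d., and $D$ has law $\mathcal N(\mu,\sigma^2)$ conditioned on $[0,4R^2]$.

A4. *Bounded norms:* the query and all candidates have norm at most $R$.

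The source introduces independent sampling in its Step 1. It treats the Gaussian as an approximation, as it must, since A4 forces $0\le D\le4R^2$. We therefore condition on that interval. Theorem 3 below does not depend on this choice.

We call an instance **normalized** if $\mathbb E[D]=2R^2$. This holds, for example, when all vectors have norm $R$ and the candidates have mean zero.

**Theorem 1** (Complexity). *Under A1–A4,*

$$\mathbb E[\mathrm{Cost}]\sim\frac{C\,Nd}{\alpha},\qquad 0<C\le\Lambda+\frac\alpha d,\qquad \Lambda:=\mathbb E\Big[\ln\frac{4R^2}{D}\Big].$$

*The number $\Lambda$ is finite and depends only on $\mu/R^2$ and $\sigma/R^2$. For normalized instances, $\Lambda\le1$.*

The term $\alpha/d$ accounts for rounding, at one coordinate per candidate. The source's Theorem 3, on out-of-distribution queries, follows from the same proof.

**Theorem 2** (Out-of-distribution queries). *Suppose A1 holds with rate $\alpha_q\ge0$ for the query and $\alpha_x>0$ for the candidates. Then Theorem 1 holds with $\alpha=(\alpha_q+\alpha_x)/2$.*

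The limit in Theorem 1 may be approached slowly when $\sigma\ll\mu$. The next result applies at every $N\ge k$.

**Theorem 3** (Finite-sample bounds). *Assume A1, A2 and A4, with i.i.d. candidates of any distribution. For $0\le t<u\le4R^2$ with $F(t)>0$,*

$$\mathbb E[\mathrm{Cost}]\le\frac{Nd}{\alpha}\ln\frac{4R^2}{u-t}+N+NdF(u)+\frac{kd}{F(t)}. \tag{3}$$

*If $D$ has a density bounded by $M$, then*

$$\mathbb E[\mathrm{Cost}]\le\frac{Nd}{\alpha}\big(1+\ln(4R^2M)\big)+N+2d\sqrt{kN}. \tag{4}$$

Finally, we determine the sense in which the constant equals $1$. Put $\Lambda_\alpha=\mathbb E\big[\min\{\alpha,\ln(4R^2/D)\}\big]$.

**Theorem 4** (Range of the constant). *Let $1<\alpha\le d\ln2$. Among instances satisfying A1–A4, the following hold.*

1. *For every $\mu,\sigma$, some instance has $C=\alpha/d$ and satisfies A1 with equality for all $m<d$.*
2. *For every $\mu,\sigma$, some instance with all norms equal to $R$ has $|C-\Lambda_\alpha|\le\alpha/d$.*
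3. *The supremum $C_{\max}$ of $C$ over normalized instances satisfies $|C_{\max}-1|\le e^{-\alpha}+\alpha/d$.*

Part 1 refutes the literal claim that $C\to1$ on every instance. Part 3 is the corrected claim. For the source's Ada parameters, $d=1536$ and $\alpha\approx12.4$, it places $C_{\max}$ within $0.01$ of $1$.

## 5 CONCLUSION

PANORAMA's cost formula follows from two facts. The threshold is at most $t$ after an expected $k/F(t)$ candidates or fewer, and each later candidate has a cost at most logarithmic in its inverse gap above $t$. The constant depends on the instance. Under normalization, its worst-case value is $1$ up to $e^{-\alpha}+\alpha/d$.

## APPENDIX LAYOUT

1. **Complexity** (Appendix A): the complete proof of Theorem 1, followed by Theorems 2 and 3.
2. **The constant** (Appendix B): counterexamples and sharpness, neither of which is needed for Theorem 1.
3. **Variants** (Appendix C): batches and approximate compaction.

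## A THEORETICAL ANALYSIS OF THE COMPLEXITY

### SETUP

For $t\ge0$, define the cost of a candidate against the fixed threshold $t$:

$$\rho(\mathbf x,t)=\min\{m\ge1:\ \mathsf{LB}^m(\mathbf x)>t\ \text{ or }\ m=d\}.$$

This quantity is nondecreasing in $t$.

### STEP 1: WAITING FOR THE THRESHOLD

**Lemma 1** (Waiting time). *If $t\ge0$ and $F(t)>0$, then*

$$N\,\mathbb E[\rho(\mathbf x,0)]\le\mathbb E[\mathrm{Cost}]\le N\,\mathbb E[\rho(\mathbf x,t)]+\frac{kd}{F(t)}.$$

*Proof.* Extend the candidates to an infinite i.i.d. sequence, and let $W$ be the index of the $k$th one with $D\le t$. It is a sum of $k$ geometric variables, so $\mathbb E[W]=k/F(t)$.

After candidate $W$ we have $\tau\le t$. Indeed, $\tau$ never increases, and either all those $k$ candidates were stored, or one was discarded when $\tau<\mathsf{LB}^m\le D\le t$. Since $\tau\ge0$ throughout and no candidate costs more than $d$,

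$$\sum_{i\le N}\rho(\mathbf x_i,0)\le\mathrm{Cost}\le dW+\sum_{i\le N}\rho(\mathbf x_i,t).$$

Take expectations. ∎

### STEP 2: COST OF ONE CANDIDATE

**Lemma 2** (Pruning dimension). *If $D(\mathbf x)>t\ge0$, then*

$$\rho(\mathbf x,t)\le1+\frac d\alpha\ln\frac{4R^2}{D(\mathbf x)-t}.$$

*Proof.* Put $m=\rho(\mathbf x,t)-1$. If $m\ge1$, then $\mathsf{LB}^m(\mathbf x)\le t$, so (2), A1 and A4 give

$$D(\mathbf x)-t\le4R^2e^{-\alpha m/d}. \tag{5}$$

For $m=0$, (5) holds because $D(\mathbf x)\le4R^2$. Take logarithms. ∎

### STEP 3: FINAL COMPLEXITY

*Proof of Theorem 1.* By A3, $F(t)>0$ for every $t>0$. Divide Lemma 1 by $N$, let $N\to\infty$, and then let $t\downarrow0$. The inequality defining $\rho$ is strict, so for each $\mathbf x$ we have $\rho(\mathbf x,t)=\rho(\mathbf x,0)$ for all small $t$. Bounded convergence gives $\mathbb E[\mathrm{Cost}]/N\to\mathbb E[\rho(\mathbf x,0)]$. Hence $\mathbb E[\mathrm{Cost}]\sim CNd/\alpha$, where by Lemma 2

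$$0<C:=\frac\alpha d\,\mathbb E[\rho(\mathbf x,0)]\le\frac\alpha d+\Lambda. \tag{6}$$

Let $f$ be the density of $D/(4R^2)$ on $[0,1]$. It is bounded and depends only on $\mu/R^2$ and $\sigma/R^2$. Thus $\Lambda=\int_0^1f(u)\ln(1/u)\,du$ is finite and depends only on these ratios.

**Normalization.** For $0<s\le\frac12$, the difference $f(\frac12+s)-f(\frac12-s)$ has the sign of $\mu-2R^2$. So $\mathbb E[D]=2R^2$ forces $\mu=2R^2$, and $f$ is then a decreasing function of $|u-\frac12|$. By symmetry, $\Lambda=\int_0^1 fw$ with $w(u)=-\frac12\ln\big(u(1-u)\big)$, an increasing function of $|u-\frac12|$. Integrating $(f(u)-f(v))(w(u)-w(v))\le0$ over the unit square gives

$$\Lambda=\int_0^1fw\le\int_0^1f\cdot\int_0^1w=1.\qquad∎$$

### OUT-OF-DISTRIBUTION QUERIES

*Proof of Theorem 2.* Assumption A1 was used only to obtain (5), and only positivity of $\alpha$ was needed. With two rates, the right side of (2) is at most $4R^2e^{-(\alpha_q+\alpha_x)m/(2d)}$. This gives (5) with the stated $\alpha$. ∎

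### FINITE-SAMPLE BOUNDS

*Proof of Theorem 3.* Neither lemma uses the Gaussian law. For (3), apply Lemma 1, bounding $\rho(\mathbf x,t)$ by $d$ when $D\le u$ and by Lemma 2 when $D>u$.

For (4), choose $t$ with $F(t)=\sqrt{k/N}$. Let $Y=\ln\frac{4R^2}{D-t}$ when $D>t$, and $Y=0$ otherwise. Then $Y\ge0$, and for $y\ge0$,

$$\Pr(Y>y)=\Pr(t<D<t+4R^2e^{-y})\le\min\{1,\,4R^2Me^{-y}\}.$$

The density integrates to one, so $4R^2M\ge1$. Integrating over $y$ gives $\mathbb E[Y]\le1+\ln(4R^2M)$. By Lemma 2, $\mathbb E[\rho(\mathbf x,t)]\le1+dF(t)+\frac d\alpha\mathbb E[Y]$. Now apply Lemma 1. ∎

**Comparison with the source.** Fix $\delta\in(0,1)$ and let $N>k/\delta^2$. Choosing $F(u)=\delta$ and $F(t)=k/(\delta N)$ makes the last two terms of (3) total $2\delta Nd$. If one formally substitutes untruncated Gaussian quantiles, as the source does, the coefficient of $Nd/\alpha$ becomes

$$\ln(4R^2)-\ln\sigma-\tfrac12\ln\big(2\ln(N/k)\big)+o(1).$$

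This is the coefficient in the source's Theorem 7 without its DKW slack. None of our results uses this substitution.

## B ANALYSIS OF THE CONSTANT

**Rescaling has no effect.** Multiplying all vectors by $\beta>0$ multiplies every lower bound and every threshold by $\beta^2$. Each pruning decision is unchanged, and so is $C$. The source's proof of its Theorem 9 obtains a dependence on $\beta$ by sending $\sigma$ to $\beta\sigma$. However, $\sigma$ is the standard deviation of *squared* distances, so it becomes $\beta^2\sigma$ and $\beta$ cancels.

*Proof of Theorem 4.* Put $r_m=Re^{-\alpha m/(2d)}$ for $0\le m<d$, and $r_d=0$. Define the query by $q_m=\sqrt{r_{m-1}^2-r_m^2}$, so that $\|\mathbf q_{>m}\|=r_m$. Since $e^{\alpha/d}\le2$, we have $q_m\le r_m$ for $1\le m<d$. Draw $D$ from the law in A3. In each of the first two parts, we construct a candidate at squared distance $D$.

**Part 1.** Take $\mathbf x=(1-\sqrt D/R)\,\mathbf q$. It has squared distance $D$ and norm at most $R$, and it satisfies A1 with equality for $m<d$. Almost surely $\mathsf{LB}^1(\mathbf x)\ge(q_1-x_1)^2>0$. Hence $\rho(\mathbf x,0)=1$, and (6) gives $C=\alpha/d$.

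**Part 2.** For $1\le m<d$ and $s\in[-1,1]$, consider

$$\mathbf x_m^\pm(s)=\Big(q_1,\dots,q_{m-1},\ \pm\sqrt{r_{m-1}^2-s^2r_m^2},\ sq_{m+1},\dots,sq_d\Big).$$

Its tail norm after coordinate $j$ is $r_j$ for $j<m$ and $|s|r_j$ for $j\ge m$. It therefore has norm $R$ and satisfies A1. By (1), $\mathsf{LB}^j=0$ for $j<m$, so $\rho(\mathbf x_m^\pm(s),0)\ge m$.

As $s$ moves from $1$ to $-1$, the squared distance moves continuously from $0$ to $4r_m^2$ for the plus sign, and from $4q_m^2$ to $4r_{m-1}^2$ for the minus sign. Since $q_m\le r_m$, the two ranges cover $[0,4r_{m-1}^2]$.

Given $D$, take the largest $m<d$ with $D\le4r_{m-1}^2$. Use the plus sign if $D\le4r_m^2$ and the minus sign otherwise. Take the largest $s$ that realizes $D$; this choice is piecewise monotone in $D$, hence measurable.

By maximality, either $m=d-1$ or $D>4r_m^2$, and the latter means $m>\frac d\alpha\ln(4R^2/D)$. In both cases,

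$$\frac\alpha d\,\rho(\mathbf x,0)\ge\min\Big\{\alpha,\ln\frac{4R^2}{D}\Big\}-\frac\alpha d.$$

Lemma 2 and $\rho\le d$ bound the left side above by the same minimum plus $\alpha/d$. Taking expectations gives $|C-\Lambda_\alpha|\le\alpha/d$.

**Part 3.** Theorem 1 gives $C_{\max}\le1+\alpha/d$. For the lower bound, apply Part 2 with $\mu=2R^2$, which yields normalized instances. As $\sigma\to\infty$, the density $f$ tends uniformly to $1$, so

$$\Lambda_\alpha\to\int_0^1\min\{\alpha,\ln(1/u)\}\,du=1-e^{-\alpha}.$$

Thus $C_{\max}\ge1-e^{-\alpha}-\alpha/d$. ∎

**Unit norms do not suffice.** In Part 2, take $R=1$ and $\mu\in(0,4)$, and let $\sigma\to0$. Then $\Lambda_\alpha\to\min\{\alpha,\ln(4/\mu)\}$, which can be any number in $(0,\alpha]$. Reading "normalization" as unit length therefore does not rescue the claim $C\to1$.

## C VARIANTS

**Batches.** With batches of fixed size $B$, the argument of Lemma 1 gives $\tau\le t$ once the batch containing candidate $W$ is finished. Replacing $W$ by $W+B-1$ adds $(B-1)d$ to the finite-sample bounds and leaves $C$ unchanged. The same holds when valid upper bounds lower the threshold within a batch, since $\tau$ remains nonnegative and nonincreasing.

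**Approximate compaction.** If A1 holds only up to a factor $\kappa\ge1$, then (5) holds with $4\kappa R^2$ in place of $4R^2$. The asymptotic formula persists, and the bound on $C$ increases by $\ln\kappa$.
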